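# Bayesian neural networks have a simple weight posterior at nearly linear width: higher-order repriorisation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Repriorisation* (Hron et al., 2022) is a change of the readout weights under which a Bayesian neural network (BNN) posterior approaches $\mathcal N(0,I)$ in KL divergence, for a fixed dataset and Gaussian likelihood. We extend it to a sequence of explicit maps $T_0,T_1,\dots$ which also move the hidden weights. Consider a smooth fully-connected network of any fixed depth, with width $m$, $n$ observations, and kernel matrices of bounded spectral norm. Under $T_k$, the KL divergence in *both* directions is at most $n^{2k+2}/m^{2k+1}$, up to logarithms. With $k\approx\log m$, it vanishes at width $n\operatorname{polylog}n$, and for softmax classification at width *proportional* to $n$. Maps which change only the readout can require $m\gg n^2$.

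## 1 Introduction

The weight posterior of a BNN is best understood when the network is far wider than the dataset is large. Hron et al. (2022, Theorem 2.1) showed that standardising the readout weights then makes the whole posterior asymptotically standard normal. Their theorem fixes the data, assumes a Gaussian likelihood, and gives no rate. Networks used in practice are rarely that wide, and are often classifiers.

We show that a simple description survives down to nearly linear width. The original map leaves the hidden weights at their prior, which can cost a divergence of order $n^2/m$ (Section 3.1). We correct this with a unit-time flow driven by averaged backpropagation gradients. The flow is defined by a recursion, and each round gains a factor of about $(n/m)^2$ (Theorem 2.1).

| map | likelihood | sufficient width | KL bound |
|---|---|---|---|
| $T_0$ (Hron et al., 2022) | Gaussian | $m\to\infty$, $n$ fixed | $o(1)$, one direction |
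| $T_1$ | smooth log-concave | $m\gg n^{4/3}$ | $n^4/m^3$ |
| $T_k$ | smooth log-concave | $m\gg n^{1+1/(2k+1)}$ | $n^{2k+2}/m^{2k+1}$ |
| $T_{\lceil\log m\rceil}$ | smooth log-concave | $m\ge Cn(\log m)^{L/2}$ | $1/m$ |
| $T_k$ | softmax | $m\ge Cn$ | $ne^{-2k}+e^{-cm}$ |

**Table 1: Each order of repriorisation lowers the required width.** The last four rows are proved here, for $L$ hidden layers and bounded kernel norms. Rows two and three omit logarithms.

Any two positive densities are related by some transport map, so the content of such a result lies in the form of the map. Our correction is nearly an isometry, and at fixed order it can be evaluated with polynomially many gradient calls (Section 3.2).

### 1.1 Assumptions and notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the spectral norm. On inputs $X\in\mathbb R^{n\times d^0}$, a network with $L$ hidden layers of width $m$ computes

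$$H^0=\big[X/\sqrt{d^0},\ \sigma_b1_n\big],\qquad f^\ell=H^{\ell-1}W^\ell,\qquad H^\ell=\big[\psi(f^\ell)/\sqrt m,\ \sigma_b1_n\big].$$

The last column of $H^\ell$ carries the bias, and weight scales are absorbed in $X$ and $\psi$. The output is $f^{L+1}\in\mathbb R^{n\times q}$. The weights $\theta$ have prior $\mathcal N(0,I)$, and the likelihood is proportional to $\exp\{-\mathcal L(f^{L+1})\}$. For a constant $M\ge1$ we assume:

- **(A1)** $|\psi(0)|$, $\sigma_b$, $\operatorname{Lip}(\psi)$ and $\operatorname{Lip}(\psi')$ are at most $M$.
- **(A2)** $\mathcal L\ge0$ is $C^2$, with $0\preceq\nabla^2\mathcal L\preceq MI$ and $\mathcal L(0)\le Mn$.

These cover tanh, GELU and softplus, with either Gaussian regression on bounded labels or softmax classification. Classification also satisfies a condition which we use only where stated:

- **(A3)** Every entry of $\nabla\mathcal L$ lies in $[-M,M]$.

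Let $\hat K^\ell=H^\ell H^{\ell\top}$ be the empirical kernels. The inputs enter our bounds through any number $\kappa\ge1$ such that, under the prior,

$$\mathbb P\big(\|\hat K^\ell\|\le\kappa\ \text{ for all }0\le\ell<L\big)\ge\tfrac12 .$$

The constants $C,c>0$, and those in $\lesssim$ and $O(\cdot)$, depend only on $L,q,M$ unless stated otherwise.

## 2 Higher-order repriorisation: posterior → prior

### 2.1 Repriorisation of the readout

Let $w=(W^1,\dots,W^L)\in\mathbb R^N$ be the hidden weights and $\gamma=\mathcal N(0,I_N)$ their prior. Their marginal posterior is $\pi\propto e^{-F}\gamma$, where

$$F(w)=\Phi(H^L(w)),\qquad \Phi(H)=-\log\mathbb E_{a\sim\mathcal N(0,I)}\,e^{-\mathcal L(Ha)}.$$

Let $R_w$ be a bijection sending $\mathcal N(0,I)$ to the posterior of the readout given $w$. For Gaussian noise of variance $\sigma^2$, we take the map of Hron et al. (2022):

$$R_w(z)=\sigma^{-2}\Sigma H^{L\top}y+\Sigma^{1/2}z,\qquad \Sigma=(I+\sigma^{-2}H^{L\top}H^L)^{-1}.$$

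For other likelihoods we take the Knothe–Rosenblatt map of this log-concave conditional. Any homeomorphism $S$ of $\mathbb R^N$ then defines a reparametrisation

$$\theta=T(\phi)=\big(w,\ R_w(\phi^{L+1})\big),\qquad w=S(\phi^{\le L}).\tag{1}$$

The original repriorisation has $S=\mathrm{Id}$. Let $P_{\phi|\mathcal D}$ be the posterior law of $T^{-1}(\theta)$. Invariance of KL under bijections and the chain rule give

$$\mathrm{KL}(\mathcal N(0,I)\,\|\,P_{\phi|\mathcal D})=\mathrm{KL}(S_\#\gamma\,\|\,\pi),\qquad \mathrm{KL}(P_{\phi|\mathcal D}\,\|\,\mathcal N(0,I))=\mathrm{KL}(\pi\,\|\,S_\#\gamma).\tag{2}$$

### 2.2 Repriorisation of the hidden layers

We build $S$ from a clipped version $g$ of $\nabla F$. Let $\Pi_r$ cap the singular values of a matrix at $r$, and let $\operatorname{clip}_\beta$ cap its entries at $\pm\beta$. Both are Euclidean projections onto convex sets, and hence 1-Lipschitz.

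In the forward pass, replace $W^\ell$ by $\Pi_{4\sqrt m}W^\ell$ for $2\le\ell\le L$. Apply $\Pi_{2\sqrt\kappa}$ to each $H^\ell$, $1\le\ell<L$, before passing it on. Bars denote the resulting quantities. The backward pass is

$$B^L=[\nabla\Phi(\bar H^L)]_\circ,\qquad D^\ell=\frac{\psi'(\bar f^\ell)\odot\operatorname{clip}_{\beta_\ell}(B^\ell)}{\sqrt m},\qquad B^{\ell-1}=[D^\ell\bar W^{\ell\top}]_\circ,\qquad g^\ell=(\bar H^{\ell-1})^\top D^\ell.\tag{3}$$

Here $[\cdot]_\circ$ drops the bias column, and the levels $\beta_\ell$ are set in Theorem 2.1. Wherever no clipping occurs, $g=(g^1,\dots,g^L)$ equals $\nabla F$.

Let $\xi_t$ be a standard Brownian motion in $\mathbb R^N$. Define vector fields for $t\in[0,1]$ by $v^0=0$ and

$$v^{k+1}_t(x)=\mathbb E\,g(Y_1),\qquad dY_u=-v^k_u(Y_u)\,du+d\xi_u,\quad Y_t=x.\tag{4}$$

Set $S_k(x_0)=x_1$, where

$$\frac{dx_s}{ds}=-v^k_{s^2}(s\,x_s),\qquad 0\le s\le1.\tag{5}$$

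The **order-$k$ repriorisation** $T_k$ is (1) with $S=S_k$. We denote its reparametrised posterior by $P^k_{\phi|\mathcal D}$.

### 2.3 Interpreting the maps

Order zero is the original repriorisation. At order one, (5) reads

$$\frac{dx_s}{ds}=-\mathbb E\,g\big(sx_s+\sqrt{1-s^2}\,\xi_1\big).$$

Thus $T_1$ initialises the network from the prior, trains the hidden layers for unit time on the noise-smoothed marginal likelihood, and then applies the readout map.

If $g$ were exactly $\nabla F$, the negative of the Föllmer drift of $\pi$ would be a fixed point of (4). Equation (5) would then give the exact heat-flow transport of Kim and Milman (2012). The recursion contracts at a rate set by $\operatorname{Lip}(g)$, which is roughly $n/m$. The original map instead needs $|g|^2$, which is roughly $n^2/m$, to be small. This difference explains the gain.

### 2.4 Asymptotic normality at nearly linear width

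Our main result is non-asymptotic. All proofs are in Appendix A.

**Theorem 2.1.** *Assume (A1) and (A2). There are $C,c>0$ such that the following holds in each of two settings.*

*(a) Take any $\tau$ with $C\sqrt{\log m}\le\tau\le\sqrt m$, and set*

$$\beta_\ell=\frac n{\sqrt m}(\tau\sqrt\kappa)^{L+1-\ell},\qquad \delta=\frac{\kappa n}m(\tau\sqrt\kappa)^L.$$

*(b) Assume also (A3), and set $\beta_\ell=\infty$, $\tau=\sqrt m$ and $\delta=\kappa\sqrt{n/m}$.*

*If $\delta\le c$, then for every $k\ge0$, the maps $S_k$ and $S_k^{-1}$ are $e^{C\delta}$-Lipschitz, and*

$$\mathrm K_k:=\mathrm{KL}\big(\mathcal N(0,I)\,\|\,P^k_{\phi|\mathcal D}\big)+\mathrm{KL}\big(P^k_{\phi|\mathcal D}\,\|\,\mathcal N(0,I)\big)\ \le\ C\,\frac{\kappa n^2}m\,(C\delta)^{2k}+Ce^{-c\tau^2}.$$

Clipping is part of the map only: the theorem concerns the full, unmodified posterior. By data processing, the same bound holds between the law of the function $f_{T_k(\phi)}$, $\phi\sim\mathcal N(0,I)$, and the posterior over functions.

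The next statement bounds $\kappa$ in terms of the inputs.

**Proposition 2.2.** *Under (A1), one can always take $\kappa\lesssim n+|H^0|^2$. If $n\le m$, and either $L=1$ or $\psi$ is odd, one can take $\kappa\lesssim1+\|\hat K^0\|$.*

For example, $\kappa$ is bounded for bias-free tanh networks of any fixed depth whenever $\|XX^\top\|/d^0$ is bounded. This holds with high probability for standard Gaussian inputs with $d^0\ge n$.

**Corollary 2.3.** *Assume (A1) and (A2), and let constants depend also on $\kappa$. With suitable clipping levels:*

1. *For fixed $k$ and $m\ge C_kn(\log 2m)^{L/2}$, we have $\mathrm K_k\le C_k\,n^{2k+2}(\log m)^{kL}/m^{2k+1}$.*
2. *For $m\ge Cn(\log 2m)^{L/2}$ and $k=\lceil\log m\rceil$, we have $\mathrm K_k\le C/m$.*
3. *Under (A3), for $m\ge Cn$ and all $k$, we have $\mathrm K_k\le C(ne^{-2k}+e^{-cm})$.*

By Proposition 2.2, part 1 applies to *every* fixed dataset and every activation satisfying (A1). In the original fixed-data setting, the divergence can therefore be made to decay faster than any prescribed power of the width.

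## 3 Necessity and cost of moving the hidden weights

### 3.1 Readout-only maps need quadratic width

Bounded $\kappa$ alone does not rescue the original map.

**Proposition 3.1.** *Let $\psi=\tanh$, $\sigma_b=0$, $XX^\top/d^0=I_n$ and $y\in\{\pm1\}^n$, with fixed depth and fixed Gaussian noise variance. Suppose $n\to\infty$ and $n/m\to0$. Eventually, every reparametrisation with $\phi^{\le L}=w$ satisfies*

$$\mathrm{KL}(\mathcal N(0,I)\,\|\,P_{\phi|\mathcal D})\ge c\,n^2/m.$$

At $m=n^{3/2}$ in this example, the divergence under $T_0$ grows at least like $\sqrt n$. Under $T_1$ it is at most $n^{-1/2}$, up to logarithms.

### 3.2 Evaluating the maps

Since $g$ is bounded, the expectations in (4) can be estimated by plain Monte Carlo.

**Proposition 3.2.** *Under the conditions of Theorem 2.1, let $0<\eta\le1$ and $x_0\sim\gamma$. Then $S_k(x_0)$ can be computed to root-mean-square error $O(\eta)$ with $(CN/\eta^2)^{2k+1}$ evaluations of $g$.*

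For a Gaussian likelihood, one evaluation needs a forward and backward pass, $O(L)$ singular value decompositions, and a linear solve. For other likelihoods, $\nabla\Phi$ is an expectation under the log-concave readout posterior. The KL bounds above refer to the exact map $S_k$, not to this numerical approximation.

## 4 Other related work

Pezzetti et al. (2025) used $T_0$ to show that acceptance probabilities of Crank–Nicolson samplers tend to one with width, for fixed data. In function space, Trevisan (2023) and Celli and Peccati (2025) quantified convergence to the Gaussian process posterior, and Yaida (2020) computed perturbative corrections to it.

The closest weight-space result with growing $n$ is by Tiwary et al. (2026). For classifiers with bounded smooth activations, they show that the log-Sobolev constant approaches that of the prior. With one hidden layer, they need $m\gg n^2$, or $m\gg n$ for orthonormal inputs. Their deep result needs $m\gg n^3$ and restricts the posterior to a spectral domain. They do not construct a reparametrisation. Our Lemma A.1 parallels their use of the Brascamp–Lieb inequality to integrate out the readout. Controlling curvature through the largest backpropagated entry goes back to Liu et al. (2020).

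Several tools in our transport argument are known. The exact flow is due to Kim and Milman (2012), in the unit-time form of Dai et al. (2023), and its drift to Föllmer (1985). Equation (4) is a Markovian Picard iteration of the kind used for forward–backward stochastic equations (Bender and Zhang, 2008). Total variation bounds for flows, using velocity and derivative errors, appear in Cai and Li (2025) and Huang et al. (2026). Our entropy bound uses a change-of-variables inequality in the style of Üstünel and Zakai (2000), and the time-varying exponent of Gross (1975).

## 5 Conclusion

Adding a short flow on the hidden weights extends repriorisation to datasets almost as large as the width, and for classification to datasets proportional to it.

Our architectural assumptions are narrower than those of Hron et al. (2022): we do not treat ReLU, convolutions or attention. Nearly linear width also requires small $\kappa$. For arbitrary bounded inputs, $\kappa$ can be of order $n$, and setting (b) then needs $m\ge Cn^3$. We leave open whether the exponents for $k\ge1$ are sharp, and whether the logarithms are needed for regression.

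## A Proofs

We identify measures with their densities. Call a probability measure $\rho\propto e^{-V}$ *$\alpha$-convex* if $V-\alpha|\cdot|^2/2$ is convex. We use the following known facts. For (F1)–(F3), see Bakry et al. (2014).

- **(F1)** If $\rho$ is $\alpha$-convex, then $\operatorname{Var}_\rho h\le\alpha^{-1}\mathbb E_\rho|\nabla h|^2$. If also $V\in C^2$, then $\operatorname{Var}_\rho h\le\mathbb E_\rho\langle\nabla h,(\nabla^2V)^{-1}\nabla h\rangle$.
- **(F2)** For such $\rho$ and 1-Lipschitz $h$, we have $\rho(h-\mathbb E_\rho h\ge t)\le e^{-\alpha t^2/2}$.
- **(F3)** For such $\rho$, the Wasserstein distance satisfies $\mathcal W_2(\nu,\rho)^2\le\alpha^{-2}\mathbb E_\nu|\nabla\log(\nu/\rho)|^2$.
- **(F4)** For any probability measures, $\mathbb E_\nu h\le\mathrm{KL}(\nu\|\rho)+\log\mathbb E_\rho e^h$ (Donsker–Varadhan).
- **(F5)** Suppose that for all $x,z$ in a set $G\subset\mathbb R^N$,
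$$F(z)\le F(x)+\tfrac12\langle g(x)+g(z),z-x\rangle+\tfrac\lambda4|x-z|^2-\tfrac1{4\lambda}|g(x)-g(z)|^2.$$
Then some $U\in C^1(\mathbb R^N)$ with $\operatorname{Lip}(\nabla U)\le\lambda$ satisfies $U=F$ and $\nabla U=g$ on $G$ (Wells, 1973; Azagra et al., 2018, Theorem 3.4).
- **(F6)** In (4), suppose $g$ is bounded and continuous, and $v^k$ is bounded, uniformly Lipschitz in $x$ and uniformly Hölder in $t$. Then $v^{k+1}$ is $C^{1,2}$ for $t<1$, and $\partial_tv^{k+1}+\frac12\Delta v^{k+1}=(\nabla v^{k+1})v^k$ (Karatzas and Shreve, 1991, Section 5.7).

Applying (F1) to the distance from a set $G$ shows that, for $\frac12$-convex $\rho$,

$$\rho(G)\ge\tfrac14\quad\Longrightarrow\quad\mathbb E_\rho\operatorname{dist}(\cdot,G)^2\le10.\tag{6}$$

Indeed, the variance is at most 2, and it is at least a quarter of the squared mean.

### A.1 Theorem 2.1

We replace $F$ by a function $U$ of uniformly small curvature which agrees with $F$ on a typical set, and then apply Lemma A.2. Taking $c$ small ensures that $n\le m$ and that $m$ exceeds any required constant.

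**Step 1: $g$ is bounded and Lipschitz.** All Lipschitz constants in this step are global and with respect to $w$. We have

$$\operatorname{Lip}(\bar f^1)\le\sqrt\kappa,\qquad \operatorname{Lip}(\bar H^\ell)\le\frac M{\sqrt m}\operatorname{Lip}(\bar f^\ell),\qquad \operatorname{Lip}(\bar f^{\ell+1})\le4\sqrt m\operatorname{Lip}(\bar H^\ell)+2\sqrt\kappa,$$

the last for $\ell<L$. Hence $\operatorname{Lip}(\bar f^\ell)\lesssim\sqrt\kappa$ and $\operatorname{Lip}(\bar H^\ell)\lesssim\sqrt{\kappa/m}$. Lemma A.1 and (3) give

$$|B^\ell|\lesssim n,\qquad|D^\ell|\lesssim n/\sqrt m,\qquad\Lambda:=\sup|g|\lesssim n\sqrt{\kappa/m}.\tag{7}$$

In setting (b), each row of $B^L$ has norm $O(\sqrt n)$ by Lemma A.1. The recursion (3) acts row by row, so the same holds for every $B^\ell$. We may therefore replace $\beta_\ell=\infty$ by $\beta_\ell=C\sqrt n$ without changing $g$. In both settings, extending the formula for $\beta_\ell$ to $\ell=L+1$, we now have

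$$\beta_1\ge\dots\ge\beta_{L+1}\ge n/\sqrt m,\qquad \kappa n/m\le\kappa\beta_1/\sqrt m\lesssim\delta.$$

Lemma A.1 gives $\operatorname{Lip}(B^L)\lesssim n\sqrt{\kappa/m}$. From (3) and (7),

$$\operatorname{Lip}(D^\ell)\lesssim\frac{\sqrt\kappa\,\beta_\ell+\operatorname{Lip}(B^\ell)}{\sqrt m},\qquad\operatorname{Lip}(B^{\ell-1})\lesssim\sqrt m\operatorname{Lip}(D^\ell)+\frac n{\sqrt m}.$$

Downward induction yields

$$\operatorname{Lip}(B^\ell)\lesssim\sqrt\kappa\,\beta_{\ell+1},\qquad\operatorname{Lip}(g)\lesssim\frac{\kappa\beta_1}{\sqrt m}+\frac{\sqrt\kappa\,n}m\lesssim\delta.\tag{8}$$

**Step 2: $F$ is nearly affine around good points.** Call $w$ *regular* if $\|W^\ell\|\le4\sqrt m$ for $2\le\ell\le L$ and $\|H^\ell\|\le2\sqrt\kappa$ for $\ell<L$. Take a regular $w$ and an arbitrary $w'$. Put $r=|w'-w|$, and let $\Delta$ denote increments of unclipped quantities. Induction using $\Delta f^\ell=\Delta H^{\ell-1}W'^\ell+H^{\ell-1}\Delta W^\ell$ and $\Delta H^0=0$ gives

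$$|\Delta f^\ell|+\sqrt m\,|\Delta H^\ell|\lesssim\sqrt\kappa\,r\,(1+r/\sqrt m)^{L-1}.\tag{9}$$

Define

$$A=\big\{w:\ \|W^\ell\|\le3\sqrt m\ (2\le\ell\le L),\ \ \|H^\ell\|^2\le\kappa\ (\ell<L),\ \ |H^L|^2\le C_1\kappa n\big\}.$$

Under $\gamma$, the first group of constraints fails with probability $O(e^{-cm})$, by the standard bound on Gaussian matrix norms. The second holds with probability at least $\frac12$. On that event, $\mathbb E[|H^L|^2\mid W^1,\dots,W^{L-1}]\lesssim n+|H^{L-1}|^2\lesssim\kappa n$. Markov's inequality thus gives $\gamma(A)\ge\frac14$ for large $C_1$.

By (9), for a small constant $c_1$, every point of $G_0=\{\operatorname{dist}(\cdot,A)\le c_1\sqrt m\}$ is regular and has $|H^L|^2\lesssim\kappa n$. Let

$$G=\{w\in G_0:\ |B^\ell_{ij}|\le\beta_\ell\text{ for all }i,j\text{ and }1\le\ell\le L\}.$$

This set is closed. No clipping occurs on it, so $g=\nabla F$ there. We claim that

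$$|F(w')-F(w)-\langle g(w),w'-w\rangle|\lesssim\delta r^2\qquad\text{for all }w\in G,\ w'\in\mathbb R^N.\tag{10}$$

Suppose first that $r\le\sqrt m$. Evaluate $B^\ell,D^\ell,g^\ell$ at $w$, and omit the zero bias column of $\Delta H^\ell$ when pairing it with $B^\ell$. Lemma A.1, an entrywise Taylor expansion of $\psi$, and bilinearity give, respectively,

$$\begin{aligned}
\Delta F&=\langle B^L,\Delta H^L\rangle+O(n|\Delta H^L|^2),\\
\langle B^\ell,\Delta H^\ell\rangle&=\langle D^\ell,\Delta f^\ell\rangle+O(\beta_\ell|\Delta f^\ell|^2/\sqrt m),\\
\langle D^\ell,\Delta f^\ell\rangle&=\langle g^\ell,\Delta W^\ell\rangle+\langle B^{\ell-1},\Delta H^{\ell-1}\rangle+O(|D^\ell|\,|\Delta H^{\ell-1}|\,r).
\end{aligned}$$

The last two terms are absent for $\ell=1$. By (7) and (9), each error is $O(\delta r^2)$, and telescoping proves (10).

If $r>\sqrt m$, then (9) gives $|H'^L|^2\lesssim\kappa n(r/\sqrt m)^{2L}$. The logarithmic bound in Lemma A.1 shows that $F(w)$ and $F(w')$ are both $O(\kappa nr^2/m)$. So is $\Lambda r$, and (10) follows again.

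**Step 3: $G$ is typical.** Permutations of the units within each hidden layer form a finite group acting orthogonally on $\mathbb R^N$. They preserve $F$, $A$ and $G$, and permute the columns of the corresponding $B^\ell$. We claim that

$$\rho(G^c)\lesssim e^{-c\tau^2}\tag{11}$$

for every invariant $\frac12$-convex $\rho$ with $\mathcal W_2(\rho,\gamma)\le c_1\sqrt m/4$.

By (6), $\mathbb E_\rho\operatorname{dist}(\cdot,A)\le\sqrt{10}+c_1\sqrt m/4\le c_1\sqrt m/2$. Hence (F2) gives $\rho(G_0^c)\le e^{-cm}$. This settles setting (b), where $G=G_0$.

In setting (a), invariance and (7) imply

$$\mathbb E_\rho(B^\ell_{ij})^2\le\mathbb E_\rho|B^\ell|^2/m\lesssim n^2/m.$$

Together with (8), this shows that the mean and the Lipschitz constant of $B^\ell_{ij}$ are both $O(\beta_\ell/\tau)$. By (F2), $\rho(|B^\ell_{ij}|>\beta_\ell)\le2e^{-c\tau^2}$. There are at most $Lm^2$ entries and $\tau\ge C\sqrt{\log m}$, so a union bound proves (11). In particular, all such measures, including $\gamma$, give $G$ mass at least $\frac12$.

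**Step 4: extension.** Let $\epsilon_1=C\delta$ dominate both $\operatorname{Lip}(g)$ and the coefficient of $r^2$ in (10). Applying (10) at both endpoints gives, for $x,z\in G$,

$$F(z)-F(x)-\tfrac12\langle g(x)+g(z),z-x\rangle\le\epsilon_1|x-z|^2.$$

Since $\frac54-\frac1{20}\ge1$, (F5) applies with $\lambda=5\epsilon_1$. Averaging the extension over the permutation group preserves its properties, so we may take $U$ invariant.

Put $\epsilon=7\epsilon_1$, which is at most $\frac1{16}$ for small $c$, and let $d_G=\operatorname{dist}(\cdot,G)$. Expanding around a nearest point of $G$ and using (10), we obtain everywhere

$$2|F-U|\le\epsilon\,d_G^2,\qquad|g-\nabla U|\le\epsilon\,d_G.\tag{12}$$

The measure $\rho\propto e^{-U}\gamma$ is invariant and $\frac12$-convex. By (F3), (12) and (6),

$$\mathcal W_2(\gamma,\rho)^2\le4\,\mathbb E_\gamma|\nabla U|^2\lesssim\Lambda^2+\epsilon^2\lesssim\delta^2m.$$

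So (11) applies to $\rho$. By (6) and (F2), $\mathbb E_\rho e^{d_G^2/8}\lesssim1$. Cauchy–Schwarz now gives

$$\log\mathbb E_\rho e^{\epsilon d_G^2}\le\mathbb E_\rho\big[e^{\epsilon d_G^2}1_{G^c}\big]\lesssim\rho(G^c)^{1/2}\lesssim e^{-c\tau^2}.$$

By (12), this bounds the quantity $\omega$ in Lemma A.2. That lemma, (7) and (2) complete the proof. ∎

### A.2 Proposition 2.2 and Corollary 2.3

By (A1), $\mathbb E|H^\ell|^2\lesssim n+\mathbb E|H^{\ell-1}|^2$. The first claim follows from $\|\hat K^\ell\|\le|H^\ell|^2$ and Markov's inequality.

The second claim is immediate for $L=1$. For odd $\psi$, condition on $H^{\ell-1}$ and fix unit vectors $u,u'$. The variable $u^\top\psi(f^\ell)u'/\sqrt m$ is centred, and is $M\|H^{\ell-1}\|/\sqrt m$-Lipschitz in $W^\ell$. Applying (F2) on $\frac14$-nets of the two spheres gives

$$\mathbb P\big(\|\psi(f^\ell)\|/\sqrt m>2Mt\|H^{\ell-1}\|\big)\le9^{n+m}e^{-mt^2/2}.\tag{13}$$

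Take $t$ a large constant, note that $\sigma_b\sqrt n\le\|H^0\|$, and iterate over the layers.

For parts 1 and 2 of the corollary, use setting (a) with $\tau^2$ a sufficiently large multiple of $\log m$. For part 3, use setting (b). The width conditions ensure $C\delta\le e^{-1}$, and substitution gives the bounds. ∎

### A.3 Proposition 3.1

By data processing, it suffices to bound $\mathrm{KL}(\gamma\|\pi)$ from below. For any $\nu$, (F4) gives

$$\mathrm{KL}(\gamma\|\pi)=\mathbb E_\gamma F+\log\mathbb E_\gamma e^{-F}\ge\mathbb E_\gamma F-\mathbb E_\nu F-\mathrm{KL}(\nu\|\gamma).\tag{14}$$

**The kernels are asymptotically scalar.** Let $a_0=1$ and $a_{\ell+1}=\mathbb E\psi(\sqrt{a_\ell}Z)^2>0$, where $Z\sim\mathcal N(0,1)$. Suppose $\|Q-a_\ell I\|\to0$, and let $\xi\sim\mathcal N(0,I_n)$. For unit $u$, the variable $u^\top[\psi(Q^{1/2}\xi)-\psi(\sqrt{a_\ell}\xi)]$ is centred. By (F1) and (A1), its variance is $O(\|Q^{1/2}-\sqrt{a_\ell}I\|^2)$.

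The covariance of $\psi(Q^{1/2}\xi)$ is therefore $a_{\ell+1}I+o(1)$ in spectral norm. This vector is uniformly sub-Gaussian by (F2). Its sample covariance from $m$ copies thus has expected error $O(\sqrt{n/m})$ (Vershynin, 2018, Theorem 4.7.1). By induction, $\|\hat K^\ell-a_\ell I\|\to0$ in probability.

**A perturbation of the top hidden layer.** Write $a=a_{L-1}$ and $\hat y=y/\sqrt n$. Choose $\eta_n\to0$ so that $E=\{\|\hat K^{L-1}-aI\|\le\eta_n\}$ has probability tending to one. On $E$, let $b$ be the unit vector along $(H^{L-1})^\top\hat y$, and replace $W^L$ by $(I+tbb^\top)W^L$. Off $E$, change nothing. Both $E$ and $b$ depend only on earlier layers, so the resulting law $\nu_t$ satisfies

$$\mathrm{KL}(\nu_t\|\gamma)\le m\big(t+t^2/2-\log(1+t)\big)\le mt^2.$$

Condition on earlier layers in $E$. All limits below are uniform over this conditioning and over $0\le t\le n/m$. The preactivation columns are $z_j+t\zeta_ju$, where $z_j=H^{L-1}W^L_{:j}$, $\zeta_j=b^\top W^L_{:j}$ and $u=H^{L-1}b$. On $E$ we have $|u-\sqrt a\,\hat y|\to0$.

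Let $H_t$ be the perturbed $H^L$. Its derivative $\dot H_t$ has columns $\zeta_j\psi'(z_j+t\zeta_ju)\odot u/\sqrt m$. Hence $|H_t-H_0|$ and $|\dot H_t-\dot H_0|$ tend to zero in every $L^p$, while $|\dot H_t|$ and, by (13), $\|H_t\|$ are bounded in every $L^p$. The bounded matrix $A_t=(\sigma^2I+H_tH_t^\top)^{-1}$ satisfies $\|A_t-(\sigma^2+a_L)^{-1}I\|\to0$ in every $L^p$.

Up to a constant, $F=\frac12y^\top A_ty-\frac12\log\det A_t$. Therefore

$$\frac{dF}{dt}=\langle A_tH_t,\dot H_t\rangle-n\,\hat y^\top A_t\dot H_tH_t^\top A_t\hat y.$$

The first term has expectation $O(\sqrt n)$. By Hölder's inequality, the second has expectation $-n[(\sigma^2+a_L)^{-2}I_*+o(1)]$, where

$$I_*=\mathbb E\,\hat y^\top\dot H_0H_0^\top\hat y=\mathbb E\Big[\Big(\sum_i\hat y_iu_i\psi'(z_{1i})\Big)\,\zeta_1\,\hat y^\top\psi(z_1)\Big].$$

Let $\chi=\mathbb E\psi'(\sqrt aZ)>0$. The inner sum equals $\sqrt a\,n^{-1}\sum_i\psi'(z_{1i})+o(1)$, which tends to $\sqrt a\chi$ in $L^2$ by (F1). The remaining factor is bounded in $L^2$. By Gaussian integration by parts, its mean is $\sum_i\hat y_iu_i\mathbb E\psi'(z_{1i})\to\sqrt a\chi$. So $I_*\to a\chi^2>0$.

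Consequently, for some $c_2\in(0,1)$, eventually $\mathbb E_\gamma F-\mathbb E_{\nu_t}F\ge2c_2nt$ for all $t\le n/m$. Taking $t=c_2n/m$ in (14) gives the lower bound $c_2^2n^2/m$. ∎

### A.4 Proposition 3.2

Let $K=\lceil CN/\eta^2\rceil$, and note that $\Lambda^2\lesssim m\le N$. We show by induction that, at every $(t,x)$, $v^k_t(x)$ has an estimator with $L^2$ error at most $\eta$. For $k=0$ this costs nothing.

Given the estimator for $v^k$, simulate (4) with $K$ Euler steps, using fresh estimator randomness at each step. By (16) below, freezing the drift during a step changes it by at most $4\epsilon(\Lambda/K+\sqrt{N/K})\le\eta$ in $L^2$. Grönwall's inequality bounds the terminal $L^2$ error by $2e^{2\epsilon}\eta\le3\eta$.

Now average $g$ over $K$ independent endpoints. The bias is at most $3\epsilon\eta\le\eta/2$, and the sampling error is at most $\Lambda/\sqrt K\le\eta/2$. The costs obey $c_{k+1}=K(Kc_k+1)$ with $c_0=0$, so $c_k\le K^{2k}$.

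Finally, solve (5) with $K$ Euler steps. Since $\mathbb E|x_s|^2\lesssim N$, the same estimates give error $O(\eta)$ at cost at most $K^{2k+1}$. ∎

### Auxiliary results

**Lemma A.1.** *Under (A2), $\operatorname{Lip}(\nabla\Phi)\lesssim n$, and for all $H$,*

$$|\nabla\Phi(H)|\lesssim n,\qquad0\le\Phi(H)\lesssim n\log(2+|H|^2/n).$$

*Under (A3), every row of $\nabla\Phi(H)$ has norm $O(\sqrt n)$.*

*Proof.* Take expectations under the 1-convex readout posterior, whose potential is $V(a)=\frac12|a|^2+\mathcal L(Ha)$. Let $P$ project onto the row space of $H$. Then $(I-P)a$ is centred, and $Pa$ has density proportional to $e^{-V}$ on a space of dimension at most $nq$. Convexity and integration by parts give

$$\mathbb EV(Pa)\le V(0)+\mathbb E\langle\nabla V(Pa),Pa\rangle\le Mn+nq.$$

Thus $|\mathbb Ea|^2\lesssim n$ and $\mathbb E\mathcal L\lesssim n$. We have $\operatorname{Cov}(a)\preceq I$ by (F1), and $|\nabla\mathcal L|^2\le2M\mathcal L$ by (A2). Hence, for any matrix $\Gamma$ of the same shape as $H$,

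$$\mathbb E|\Gamma a|^2\lesssim n|\Gamma|^2,\qquad\mathbb E|\nabla\mathcal L|^2\lesssim n.\tag{15}$$

The gradient bound follows from $\langle\nabla\Phi,\Gamma\rangle=\mathbb E\langle\nabla\mathcal L,\Gamma a\rangle$. If $\Gamma$ has one non-zero row and (A3) holds, this expression is at most $M\sqrt q\,\mathbb E|\Gamma a|\lesssim\sqrt n|\Gamma|$.

Write $\mathcal L''=\nabla^2\mathcal L(Ha)$. The second derivative is

$$\nabla^2\Phi[\Gamma,\Gamma]=\mathbb E\langle\Gamma a,\mathcal L''\Gamma a\rangle-\operatorname{Var}\langle\nabla\mathcal L,\Gamma a\rangle.$$

The function inside the variance has $a$-gradient $\Gamma^\top\nabla\mathcal L+H^\top\mathcal L''\Gamma a$. Apply the second part of (F1), using $J(I+J^\top J)^{-1}J^\top\preceq I$ for the operator $J=(\mathcal L'')^{1/2}H$. The variance is then at most

$$2\,\mathbb E|\Gamma^\top\nabla\mathcal L|^2+2\,\mathbb E\langle\Gamma a,\mathcal L''\Gamma a\rangle.$$

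By (15), $|\nabla^2\Phi[\Gamma,\Gamma]|\lesssim n|\Gamma|^2$.

Finally, $0\le\mathcal L(f)\le2\mathcal L(0)+M|f|^2$. Therefore

$$0\le\Phi(H)\le2Mn+\tfrac q2\log\det(I_n+2MHH^\top)\le2Mn+\tfrac{qn}2\log(1+2M|H|^2/n).\qquad∎$$

**Lemma A.2.** *Let $g$ and $\nabla U$ be $\epsilon$-Lipschitz vector fields on $\mathbb R^N$, with $\epsilon\le\frac1{16}$ and $|g|\le\Lambda$. Let $\rho\propto e^{-U}\gamma$ and $\pi\propto e^{-F}\gamma$, and suppose*

$$\omega:=\log\mathbb E_\rho\exp\max\{|g-\nabla U|^2,\ 2|F-U|\}<\infty.$$

*Then the map $S_k$ defined by (4)–(5) and its inverse are $e^{2\epsilon}$-Lipschitz. With an absolute constant $C$, the measure $\nu=(S_k)_\#\gamma$ satisfies*

$$\mathrm{KL}(\nu\|\pi)+\mathrm{KL}(\pi\|\nu)\le C\big((2\epsilon)^{2k}\Lambda^2+\omega\big).$$

*Proof.* Implicit constants in this proof are absolute. Put $\eta_k=(2\epsilon)^k\Lambda$.

**Step 1: regularity of the iterates.** Clearly $|v^k|\le\Lambda$. If $v^k$ is $2\epsilon$-Lipschitz in space, synchronous coupling in (4) gives $\operatorname{Lip}(v^{k+1}_t)\le\epsilon e^{2\epsilon}\le2\epsilon$. The Markov property gives $v^{k+1}_t(x)=\mathbb Ev^{k+1}_u(Y_u)$ for $u\ge t$. By induction, for all $k$,

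$$|v^k_t(x)-v^k_u(z)|\le2\epsilon\big(|x-z|+\Lambda|u-t|+\sqrt{N|u-t|}\big).\tag{16}$$

Hence (F6) applies at every order, and Grönwall's inequality gives the Lipschitz claims for $S_k$.

**Step 2: the exact drift.** For $0\le t<u\le1$, define

$$h_t(x)=\mathbb Ee^{-U(x+\xi_{1-t})},\qquad v_t=-\nabla\log h_t,\qquad P_{t,u}(x,dz)=\frac{h_u(z)}{h_t(x)}\,\mathcal N(x,(u-t)I)(dz),$$

with $h_1=e^{-U}$. Then $\partial_th+\frac12\Delta h=0$ and $v_t=P_{t,1}\nabla U$. For vector fields $f$ of linear growth, differentiating the kernel gives

$$\nabla P_{t,u}f(x)=\frac{\operatorname{Cov}(f(Z),Z)}{u-t},\qquad Z\sim P_{t,u}(x,\cdot).\tag{17}$$

The measure $P_{t,1}(x,\cdot)$ is $\frac1{2(1-t)}$-convex. So (17), Cauchy–Schwarz and (F1) give $\|\nabla v_t\|\le2\epsilon$. It follows that $P_{t,u}(x,\cdot)$ is $\frac1{2(u-t)}$-convex, and thus $\operatorname{Cov}(Z)\preceq2(u-t)I$. Applying Cauchy–Schwarz to each row of (17) yields the Frobenius bound

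$$|\nabla P_{t,u}f|^2\le\frac2{u-t}\,P_{t,u}|f|^2.\tag{18}$$

By Doob's transform, $P_{t,u}$ is the transition kernel of $dX_t=-v_t(X_t)\,dt+d\xi_t$. If $X_0=0$, then $X_1\sim\rho$.

**Step 3: contraction of the error and its Jacobian.** Let $e^k=v^k-v$ and $r_t=(P_{t,1}|g-\nabla U|^2)^{1/2}$. Note that $P_{t,u}r_u^2=r_t^2$.

By (F6) and Itô's formula, $v^{k+1}_u(X_u)$ has drift $[(\nabla v^{k+1}_u)e^k_u](X_u)$. Its stochastic integral is a martingale because $\nabla v^{k+1}$ is bounded. Taking expectations and letting $u\uparrow1$,

$$e^{k+1}_t=P_{t,1}(g-\nabla U)-\int_t^1P_{t,u}\big[(\nabla v^{k+1}_u)\,e^k_u\big]\,du.\tag{19}$$

We have $|e^0_t|\le\Lambda+r_t$. Since $\|\nabla v^{k+1}\|\le2\epsilon\le\frac12$, induction in (19) gives $|e^k_t|\le\eta_k+2r_t$. Differentiating (19) and using (18),

$$|\nabla e^{k+1}_t|\le\sqrt{\tfrac2{1-t}}\,r_t+2\epsilon(\eta_k+2r_t)\int_t^1\sqrt{\tfrac2{u-t}}\,du.$$

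The integrable singularity justifies the differentiation. For $k=0$, apply (18) directly to $e^0_t=-P_{t,1}\nabla U$. For every $k$ we conclude that

$$(1-t)\big(|e^k_t|^2+|\nabla e^k_t|^2\big)\lesssim\eta_k^2+r_t^2.\tag{20}$$

**Step 4: the density ratio along the flow.** Fix $k$. Let $\rho_s(x)\propto h_{s^2}(sx)\gamma(x)$, whose normalising constant $h_0(0)$ does not depend on $s$. Then $\rho_0=\gamma$ and $\rho_1=\rho$. If $x\sim\rho_s$, then $sx$ has the law of $X_{s^2}$. The heat equation for $h$ gives

$$\partial_s\rho_s(x)=\operatorname{div}\big(\rho_s(x)\,v_{s^2}(sx)\big).$$

Let $\nu_s$ be the law of $x_s$ in (5), with $x_0\sim\gamma$. Abbreviate $e(x)=e^k_{s^2}(sx)$. The last display and Liouville's formula imply

$$\frac d{ds}\log\frac{\nu_s(x_s)}{\rho_s(x_s)}=J_s(x_s),\qquad J_s:=\operatorname{div}e+\langle e,\nabla\log\rho_s\rangle.\tag{21}$$

Fix $s<1$ and put $\lambda=\sqrt{1-s^2}$. As $\operatorname{Lip}(e)\le4\epsilon\le\frac14$, both maps $x\mapsto x\pm\lambda e(x)$ are diffeomorphisms. We have $-\nabla^2\log\rho_s\preceq2I$. The power series of the logarithm also gives $\log\det(I+\Gamma)\ge\operatorname{tr}\Gamma-|\Gamma|^2$ whenever $\|\Gamma\|\le\frac12$. Changing variables,

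$$1=\int\rho_s(x\pm\lambda e)\det(I\pm\lambda\nabla e)\,dx\ \ge\ \mathbb E_{\rho_s}\exp\big\{\pm\lambda J_s-\lambda^2(|e|^2+|\nabla e|^2)\big\}.$$

Jensen's inequality also gives $\mathbb E_{\rho_s}\exp\{r_{s^2}(sx)^2\}\le e^\omega$. Apply (F4) to both exponential bounds and use (20). For every probability measure $\zeta$ with finite second moment,

$$|\mathbb E_\zeta J_s|\le\frac{C_0}{\sqrt{1-s^2}}\big(\mathrm{KL}(\zeta\|\rho_s)+\eta_k^2+\omega\big),\tag{22}$$

where $C_0$ is absolute.

**Step 5: integration in time.** For $|p|\le2$, define $\Psi(s,p)=\log\mathbb E_{\nu_s}(\nu_s/\rho_s)^p$.

Since $v^k$ is bounded and $v$ is $2\epsilon$-Lipschitz, $|J_s(x_s)|\le C'+3\epsilon|x_0|^2$ for some finite $C'$ independent of $s$ and $x_0$. As $6\epsilon<\frac12$, dominated convergence and (21) show that $\Psi$ is continuous, and $C^1$ for $s<1$. It is convex in $p$ and vanishes at $p=-1$ and $p=0$. It is therefore non-negative outside $(-1,0)$.

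For $\zeta\propto(\nu_s/\rho_s)^p\nu_s$, we have

$$\partial_s\Psi=p\,\mathbb E_\zeta J_s,\qquad\mathrm{KL}(\zeta\|\rho_s)=(1+p)\,\partial_p\Psi-\Psi.$$

Let $p(s)$ solve $p'=-C_0|p|(1+p)/\sqrt{1-s^2}$. Because $\int_0^1(1-s^2)^{-1/2}ds$ is finite, the solution starting at $1$ decreases to some $p_+>0$. The solution starting at $-2$ increases to some $-1-p_-<-1$. Both $p_\pm$ are absolute constants.

Along either solution, the terms in $\partial_p\Psi$ cancel after applying (22), leaving

$$\frac d{ds}\Psi(s,p(s))\le\frac{2C_0(\eta_k^2+\omega)}{\sqrt{1-s^2}}.$$

Since $\Psi(0,\cdot)=0$, integration gives

$$\log\mathbb E_\nu(\nu/\rho)^{p_+}\lesssim\eta_k^2+\omega,\qquad\log\mathbb E_\rho(\rho/\nu)^{p_-}\lesssim\eta_k^2+\omega.\tag{23}$$

**Step 6: from $\rho$ to $\pi$.** By Jensen's inequality and (23), $\mathrm{KL}(\nu\|\rho)\lesssim\eta_k^2+\omega$. Then (F4) gives

$$\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu\|\rho)+\mathbb E_\nu(F-U)+\log\mathbb E_\rho e^{U-F}\le2\,\mathrm{KL}(\nu\|\rho)+2\omega.$$

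For the other direction, $\mathrm{KL}(\pi\|\rho)$ is finite because $\omega$ is. By (F4) and Jensen's inequality,

$$\mathrm{KL}(\pi\|\rho)=\mathbb E_\pi(U-F)-\log\mathbb E_\rho e^{U-F}\le\tfrac12\big(\mathrm{KL}(\pi\|\rho)+\omega\big)+\tfrac12\omega.$$

So $\mathrm{KL}(\pi\|\rho)\le2\omega$. A final application of (F4) and (23) yields

$$\mathrm{KL}(\pi\|\nu)=\mathrm{KL}(\pi\|\rho)+\mathbb E_\pi\log\frac\rho\nu\le2\omega+\frac{2\omega+\log\mathbb E_\rho(\rho/\nu)^{p_-}}{p_-}\lesssim\eta_k^2+\omega.\qquad∎$$
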